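# The Frobenius bound on sharpness and why it survives variance reduction: A stability analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang and Su (2022) showed that if the noise of stochastic gradient descent (SGD) aligns with the Hessian $H$, then linearly stable minima have $\|H\|_F=O(\sqrt B/\eta)$, where $B$ is the batch size and $\eta$ the learning rate. For SGD this can be far from the stability threshold, because stability also constrains the trace of $H$. We ask what the Frobenius bound is the threshold of, and find that it is the exact limit of variance reduction. We study square-loss models linearized at an interpolating minimum, and allow arbitrary control variates computed from earlier iterates. On every data set, the supremum of the learning rates that such methods can stabilize is $\min\{2/\lambda_1(H),\sqrt{B/\mu_*}/\|H\|_F\}$, where $\mu_*$ is an average of the alignment factor. Hence $\eta^2\|H\|_F^2\le B+4$ without any alignment assumption, while plain SGD already admits values above $B+1$. The trace constraint can be relaxed, at a price: with random snapshots costing $b$ gradients per step, $\eta\operatorname{Tr}H\le 2B+2+\sqrt{bB}$, and loopless SVRG attains this asymptotically. For diagonal linear networks, we determine the resulting worst test error up to a logarithmic factor.

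## 1 Introduction

An over-parameterized model has many global minima, and the optimizer decides which one is returned. Small-batch training tends to return flat ones [3]. Dynamical stability offers a reason, since an optimizer cannot settle at a minimum that amplifies its errors [2]. For gradient descent (GD), stability only requires $\lambda_1(H)\le2/\eta$.

Wu, Wang and Su [1] obtained a stronger requirement for SGD. They introduced an alignment factor $\mu(\theta)$ and proved that, if $\mu\ge\mu_0$, stable minima satisfy
$$\|H\|_F\le \frac1\eta\sqrt{\frac B{\mu_0}}.\tag{1}$$
Later work showed that stability also bounds the trace [4] and found the exact threshold of SGD [6]. These results can make (1) look like a loose intermediate step. For $n$ orthogonal model gradients of equal length, for instance, SGD is unstable as soon as $\eta\|H\|_F>2B/\sqrt n$.

The proof of (1), however, uses only the noise of the most recent batch. This suggests a question: *is there a class of algorithms for which (1) is the exact threshold?* Variance-reduced methods are the natural place to look. They are designed to imitate GD, so one might expect them to lose every constraint that comes from noise.

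We show that they can lose the trace constraint but cannot lose (1), and that for the best of them (1) becomes exact.

**Setup.** Let $f(\cdot;\theta)$ be a scalar model, $L_i(\theta)=\frac12(f(x_i;\theta)-y_i)^2$ and $L=\frac1n\sum_{i=1}^nL_i$. Fix $\theta^*$ with $L(\theta^*)=0$, move it to the origin, and put $g_i=\nabla f(x_i;\theta^*)$. As in [1], all algorithms are run on the linearized model, for which
$$L_i(\theta)=\tfrac12(g_i^T\theta)^2,\qquad H=\frac1n\sum_ig_ig_i^T\ne0 .$$
Losses and gradients depend only on the component of $\theta$ in $\operatorname{span}\{g_i\}$. We work on this space, where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ with $r\le n$. Each batch $I_t$ consists of $B$ independent uniform indices. Its gradient is $H_{I_t}\theta$, where $H_I=\frac1B\sum_{i\in I}g_ig_i^T$. The noise covariance and the alignment factor are
$$\Sigma(\theta)=\frac1n\sum_i(g_i^T\theta)^2g_ig_i^T-H\theta\theta^TH,\qquad \mu(\theta)=\frac{\operatorname{Tr}(H\Sigma(\theta))}{2L(\theta)\|H\|_F^2}.$$

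**Notations.** We write $\ell_j=\eta\lambda_j$, $A=\mathrm{Id}-\eta H$, $\Delta_t=H_{I_t}-H$ and $\|v\|_H^2=v^THv$. Symmetric matrices carry the inner product $\langle P,Q\rangle=\operatorname{Tr}(PQ)$. A linear map on them is *positive* if it preserves positive semidefiniteness. The spectral radius is denoted by $\rho$.

**Our main contributions** are the following.

- The exponential escape proved in [1] for SGD holds, at the same rate, for a class of optimizers with arbitrary nonlinear memory (Theorem 3.3). Under a small-ball condition, exponential escape also holds for typical runs (Theorem 3.9).
- We find the exact limit of stabilization by control variates, for every data set and every snapshot frequency (Theorem 3.5). This gives sharp bounds on the Frobenius norm and the trace, with no assumption on the data. For SGD and loopless SVRG, we characterize the Hessian spectra of strictly stable minima.
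- For diagonal linear networks, taking snapshots with probability $p$ reduces the sample size certified by stability from $n$ to $\min\{n,B/p\}$ (Theorem 4.1).

### 1.1 Related work

**Stability of SGD.** The bound $\operatorname{Tr}H\le2/\eta$ for $B=1$ appears in [5, 4], and [4] deduces generalization bounds from it. Mulayoff and Michaeli [6] express the exact mean-square threshold of SGD as a generalized eigenvalue and bound it with test matrices. We use the same variational idea. Two-sided bounds on the alignment factor are proved in [7].

**Optimizers with memory.** The closest work is [8, 9], which treats linear momentum and memory methods under a spectral model of the noise. That model is exact for Gaussian and translation-invariant data. The first noise propagator in [9] is proportional to $\sum_j\lambda_j^2$, so a Frobenius constraint is implicit there. Our spectral condition for SGD agrees with the translation-invariant criterion of [8]; we show that it is necessary for all data. Our escape bounds need neither a noise model nor linearity of the method.

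**Variance reduction.** Step-size conditions for SVRG and SAGA [10–13, 15] are usually stated through smoothness constants. Generalization of SVRG is studied through algorithmic stability in [16]. In linear classification, variance reduction can restore the max-margin bias of full-batch methods [17]. We know of no earlier description of the sharpness that variance reduction permits.

**Control theory.** That multiplicative noise can defeat every controller is the uncertainty threshold principle [18], and Theorem 3.3 is in its spirit. Our loop-gain criterion for linear methods (Lemma B.1) is standard [19, 20].

## 2 The alignment factor as an eigenvalue

The covariance $\Sigma(\theta)$ is linear in $\theta\theta^T$. Define the *noise operator*
$$S(P)=\frac1n\sum_i(g_i^TPg_i)\,g_ig_i^T-HPH=B\,\mathbb E[\Delta_tP\Delta_t].$$
It is positive and self-adjoint, and $S(\theta\theta^T)=\Sigma(\theta)$. By Jensen's inequality,
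$$\langle P,S(P)\rangle=\frac1n\sum_i(g_i^TPg_i)^2-\operatorname{Tr}(HPHP)\ \ge\ (\operatorname{Tr}HP)^2-\operatorname{Tr}(HPHP).\tag2$$
We use two Perron–Frobenius facts about a positive map $T$ [23, Ch. 1].

- **(F1)** $\rho(T)$ is an eigenvalue of $T$ with a positive semidefinite eigenvector.
- **(F2)** If $T(P)\preceq cP$ for some $P\succ0$, then $\rho(T)\le c$.

**Proposition 2.1.** Let $\mu_*=\rho(S)/\|H\|_F^2$. Then
$$\inf_{\theta\neq0}\mu(\theta)\le\mu_*\le\sup_{\theta\ne0}\mu(\theta),\qquad \mu_*\ge1-\frac{\lambda_1^2}{\|H\|_F^2}.$$

*Proof.* Write the eigenvector from (F1) as $P=\sum_kv_kv_k^T$ with $v_k\ne0$. Pairing $S(P)=\rho(S)P$ with $H$ gives $\sum_k\mu(v_k)L(v_k)=\mu_*\sum_kL(v_k)$. So $\mu_*$ is an average of values of $\mu$. Taking $P=H$ in (2) gives $\rho(S)\|H\|_F^2\ge\|H\|_F^4-\lambda_1^2\|H\|_F^2$. ∎

Thus $\mu_*$ is bounded below for all data, unless one eigenvalue dominates $\|H\|_F$.

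### 2.1 What does the noise operator say about the spectrum?

Noise injected at one step creates further noise at later steps. The following weights will record this delayed effect.

Call a symmetric function $m$ a *kernel* if all $m(\ell_j,\ell_k)$ are positive and the map $M(P)=(m(\ell_j,\ell_k)P_{jk})_{j,k}$, written in an eigenbasis of $H$, is positive. Define
$$\kappa(m)=\frac{\eta^2}B\rho(M\circ S),\qquad q(u)=u^2m(u,u),\qquad \sigma(m)=\sum_{j=1}^r\frac{q(\ell_j)}{B+q(\ell_j)},$$
with $q(0)=0$. The *loop gain* $\kappa$ depends on all the gradients, whereas $\sigma$ depends only on the spectrum. The next lemma is proved in Appendix A.

**Lemma 2.2.** For every kernel $m$:

(a) $\displaystyle\kappa(m)=\frac{\eta^2}B\max_{P\ne0}\frac{\langle P,S(P)\rangle}{\sum_{j,k}P_{jk}^2/m(\ell_j,\ell_k)}$.

(b) If $\kappa(m)\le1$ then $\sigma(m)\le1$, and if $\kappa(m)<1$ then $\sigma(m)<1$.

(c) If $\sigma(m)<1$, then for every $n\ge r$ there are $n$ gradients with the same Hessian and with $\kappa(m)<1$.

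(d) $\kappa(m)\le\frac nB\max_iq(W)_{ii}$, where $W=\frac\eta n(g_i^Tg_j)_{i,j}$.

## 3 The linear stability analysis with memory

We perturb the iterate by a centered random vector $\theta_0$ with finite, nonsingular covariance, and write $I_{-1}=\theta_0$. A method may use internal randomness $\mathcal U$, independent of $\theta_0$ and of the batches. Let $\mathcal F_t$ be generated by $\mathcal U$ and $(I_k)_{k<t}$. This is the information that determines $\theta_t$.

**Definition 3.1.** A *method with memory* is an iteration
$$\theta_{t+1}=\theta_t-\eta H_{I_t}\theta_t+a_t+b_t,\tag3$$
where $a_t$ is a function of $\mathcal F_t$, $b_t$ is a function of $\mathcal F_{t-1}$ and $I_t$, and both are square integrable. A *control-variate method* is the special case
$$\theta_{t+1}=\theta_t-\eta\Big(\frac1B\sum_{i\in I_t}\big(\nabla L_i(\theta_t)-c_{t,i}\big)+\frac1n\sum_{i=1}^nc_{t,i}\Big),\tag4$$
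where each $c_{t,i}$ is a square-integrable function of $\mathcal F_{t-1}$.

The corrections may be nonlinear and time dependent, and may use the whole data set. What they cannot do is couple the two latest batches.

Heavy-ball momentum, STORM [14] and loopless SVRG [11, 12] have the form (3). SAGA does not, and is treated in Proposition 3.8. Adaptively preconditioned steps also fall outside (3). So do steps that use the exact gradient at the current iterate, such as the first step of a classical SVRG epoch.

**Definition 3.2.** The minimum is *linearly stable* if $\sup_t\mathbb E L(\theta_t)<\infty$. For a specific linear method, it is *strictly stable* if $\mathbb EL(\theta_t)\to0$ from every initial iterate and memory state.

### 3.1 Memory cannot prevent the exponential escape

**Theorem 3.3.** Every method with memory satisfies
$$\mathbb EL(\theta_t)\ge c_0\Big(\frac{\eta^2\mu_*\|H\|_F^2}B\Big)^t,$$
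where $c_0>0$ depends only on the data and the law of $\theta_0$. Hence linear stability implies
$$\eta^2\big(\|H\|_F^2-\lambda_1^2\big)\le\eta^2\mu_*\|H\|_F^2\le B.\tag5$$
If $\mu\ge\mu_0\ge0$, then also $\mathbb EL(\theta_t)\ge(\eta^2\mu_0\|H\|_F^2/B)^t\,\mathbb EL(\theta_0)$.

*Proof.* Let $\zeta_t=\theta_t-\mathbb E[\theta_t\mid\mathcal F_{t-1}]$ and $Z_t=\mathbb E\zeta_t\zeta_t^T$, so that $\zeta_0=\theta_0$. Since $I_t$ is independent of $\mathcal F_t$, equation (3) gives
$$\zeta_{t+1}=-\eta\Delta_t\zeta_t+R_t,\qquad R_t=-\eta\Delta_t\mathbb E[\theta_t\mid\mathcal F_{t-1}]+b_t-\mathbb E[b_t\mid\mathcal F_{t-1}].$$
Given $\mathcal F_{t-1}$ and $I_t$, both $R_t$ and $\Delta_t$ are fixed, while $\zeta_t$ has mean zero. The cross terms therefore vanish, and
$$Z_{t+1}=\frac{\eta^2}BS(Z_t)+\mathbb ER_tR_t^T\succeq\frac{\eta^2}BS(Z_t).$$
Scale the eigenvector $P$ from (F1) so that $P\preceq Z_0$. Then $Z_t\succeq(\eta^2\rho(S)/B)^tP$. Since $\mathbb EL(\theta_t)\ge\frac12\operatorname{Tr}(HZ_t)$, the first claim follows, and Proposition 2.1 gives (5).

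For the last claim, decompose any $Z\succeq0$ into rank-one terms to get $\operatorname{Tr}(HS(Z))\ge\mu_0\|H\|_F^2\operatorname{Tr}(HZ)$, and iterate. ∎

For SGD, the last claim is [1, Theorem 3.5]. The mechanism is that a control variate cannot anticipate the displacement caused by the latest batch. That displacement generates the next noise term, and so on.

### 3.2 The Frobenius bound is the exact limit of variance reduction

Practical control variates are refreshed only occasionally. Let $\mathcal U$ consist of a seed and, independently of it, i.i.d. Bernoulli($p$) coins $J_0,J_1,\dots$, where $0<p\le1$. Let $\tau_t$ be the last $s<t$ with $J_s=1$, or $-1$ if there is none.

A control-variate method has *refresh rate* $p$ if $c_{t,i}$ is a function of the seed, of $J_0,\dots,J_{t-1}$, and of $(I_k)_{k<\tau_t}$. It may thus use everything known at the latest snapshot $\theta_{\tau_t}$. Every control-variate method has refresh rate $1$, and SGD has every refresh rate.

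Two examples take $c_{t,i}=\nabla L_i(w_t)$.

- *Loopless SVRG* sets $w_{t+1}=J_t\theta_t+(1-J_t)w_t$.
- *Look-ahead SVRG* sets $w_{t+1}=A\big(J_t\theta_t+(1-J_t)w_t\big)$. It advances the snapshot by GD, and serves as an idealized benchmark.

With $\varphi(u)=u/(p+(1-p)u)$, the relevant kernels are as follows.

| Method | $m(u,v)$ | $q(u)$ |
|---|---|---|
| SGD | $\dfrac1{u+v-uv}$ | $\dfrac u{2-u}$ |
| Loopless SVRG | $\dfrac{\varphi(u)+\varphi(v)}{u+v-uv}$ | $\dfrac{2u^2}{(2-u)(p+(1-p)u)}$ |
| Look-ahead SVRG | $m_p^*=\dfrac1{1-(1-p)(1-u)(1-v)}$ | $\dfrac{u^2}{p+(1-p)u(2-u)}$ |

**Proposition 3.4.** For each of these methods, the minimum is strictly stable if and only if $\eta\lambda_1<2$ and $\kappa(m)<1$. Consequently, $(\lambda_1,\dots,\lambda_r)$ is the spectrum of some strictly stable minimum with $n\ge r$ samples if and only if $\eta\lambda_1<2$ and $\sigma(m)<1$.

**Theorem 3.5.** If the minimum is linearly stable for some control-variate method with refresh rate $p$, then $\eta\lambda_1\le2$ and $\kappa(m_p^*)\le1$. If both inequalities are strict, it is strictly stable for look-ahead SVRG.

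The proofs are in Appendices B and C. Taking $p=1$ answers our question.

**Corollary 3.6.** On every data set, the supremum of the learning rates at which some control-variate method is linearly stable equals
$$\min\Big\{\frac2{\lambda_1},\ \frac1{\|H\|_F}\sqrt{\frac B{\mu_*}}\Big\}.$$
At every such learning rate, $\eta^2\|H\|_F^2\le B+4$. The constant $B+4$ is optimal when $4$ divides $B$.

*Proof.* Since $m_1^*\equiv1$, we have $\kappa(m_1^*)=\eta^2\mu_*\|H\|_F^2/B$, which gives the supremum. The bound follows from (5) and $\eta\lambda_1\le2$. For optimality, apply Proposition 3.4 to $B/4+1$ equal values $\ell_j$ just below $2$. ∎

For comparison, the condition $\sigma<1$ for plain SGD reads
$$\sum_j\frac{\ell_j}{2B-(B-1)\ell_j}<1.\tag6$$
For $B\ge2$ we have $u(2B-(B-1)u)\le B^2/(B-1)$, so (6) implies $\eta^2\|H\|_F^2<B^2/(B-1)$. This bound can also be deduced from [6]. It is approached by $B-1$ equal values $\ell_j$ just below $B/(B-1)$. Thus *the best possible control variate raises the supremum of $\eta^2\|H\|_F^2$ by less than $3$.*

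The Frobenius norm also governs an algorithm used in practice. When $\ell_1<2$, the entries of the loopless SVRG kernel lie between $1/(p+\ell_1)$ and $1/(p(1-\ell_1/2))$. By Lemma 2.2(a), loopless SVRG is strictly stable
$$\text{if}\quad\eta^2\mu_*\|H\|_F^2<pB\Big(1-\frac{\eta\lambda_1}2\Big),\qquad\text{and only if}\quad\eta^2\mu_*\|H\|_F^2<(p+\eta\lambda_1)B.$$
The two conditions agree to leading order when $\eta\lambda_1\ll p$.

### 3.3 The trace constraint can be relaxed at a price

Condition (6) forces $\eta\operatorname{Tr}H<2B$ for SGD. Snapshots cost $np$ gradient evaluations per step on average, and this cost determines how far the trace can grow.

**Corollary 3.7.** If the minimum is linearly stable for a control-variate method with refresh rate $p$, then
$$\eta\operatorname{Tr}H\le2B+2+\sqrt{npB}.$$
As $np/B\to\infty$, loopless SVRG has strictly stable minima with $\eta\operatorname{Tr}H=(1-o(1))\sqrt{npB}$.

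*Proof.* Put $T=\sum_j\ell_j$. Theorem 3.5, Lemma 2.2(b), the bound $\ell_j\le2$ and the Cauchy–Schwarz inequality give
$$1\ge\sum_j\frac{\ell_j^2}{pB+(2B+2)\ell_j}\ge\frac{T^2}{npB+(2B+2)T}.$$
Solving for $T$ proves the bound.

For the converse, take $r=n$ and $\ell_j=u$ for all $j$. Then $\sigma<1$ means $(n-1)q(u)<B$. Since $q(u)\le u^2/(p(1-u/2))$, this holds for some $u=(1-o(1))\sqrt{pB/n}$. ∎

At the usual choice $p\approx B/n$, the trace bound keeps the order it has for SGD. SAGA [13] refreshes only the sampled entries: it uses (4) with $c_{t+1,i}=\nabla L_i(\theta_t)$ for $i\in I_t$, and $c_{t+1,i}=c_{t,i}$ otherwise. Appendix D shows that this relaxes nothing on any data set.

**Proposition 3.8.** Let each batch be a uniform subset of size $B<n$. Every minimum that is strictly stable for SAGA is strictly stable for SGD with the same batches and learning rate.

### 3.4 Typical runs escape as well

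Growth in expectation can be caused by rare events, and almost-sure stability is a weaker requirement [21]. One might hope that a nonlinear correction keeps most runs near a sharp minimum. The next theorem excludes this over a finite horizon when the noise is well spread. It also holds in the online setting $n=\infty$.

**Theorem 3.9.** Let $\Gamma,R>0$ and $\varepsilon\in(0,1)$. Let $I,I'$ be independent batches and let $\theta_0'$ be an independent copy of $\theta_0$. Suppose that
$$\mathbb P\big(\eta\|(H_I-H_{I'})v\|_H\le\Gamma\|v\|_H\big)\le\varepsilon\quad\text{for all }v\ne0,\qquad \mathbb P\big(\|\theta_0-\theta_0'\|_H\le R\big)\le\varepsilon.$$
Then every method with memory satisfies, for all $t$,
$$\mathbb P\Big(\|\theta_t\|_H\le\frac R2\Big(\frac\Gamma4\Big)^t\Big)\le2\cdot3^t\,\varepsilon^{1/8}.$$

**Corollary 3.10.** Let the gradients be drawn afresh from $\mathcal N(0,H)$, let $\theta_0$ be an isotropic Gaussian, and put $F^2=\|H\|_F^2-\lambda_1^2$. Every method with memory satisfies
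$$\mathbb P\Big(L(\theta_t)\le\frac14\Big(\frac{\eta^2F^2}{32B}\Big)^t\mathbb EL(\theta_0)\Big)\le2\cdot3^t\big(e^{-B/8}+e^{-F^2/(16\lambda_1^2)}\big)^{1/8}.$$

So when $\eta F>\sqrt{32B}$, typical runs escape exponentially fast for a number of steps proportional to $\min\{B,F^2/\lambda_1^2\}$. Both proofs are in Appendix E. The small-ball hypothesis is restrictive. It fails for small $\varepsilon$ when the $g_i$ are linearly independent and $B\ll n$, and there we only have the results in expectation.

## 4 The consequence for generalization

We now ask whether the larger trace matters. Consider the diagonal linear network $f(x;\theta)=w^Tx$ with $w_j=\alpha_j^2-\beta_j^2$. Let the inputs be independent and uniform on $\{\pm1\}^d$, with labels $y_i=w_*^Tx_i$. The test error is $\|w-w_*\|^2$. Stability of a global minimum refers to the model linearized there.

**Theorem 4.1.** There are absolute constants $0<c<1<C$ with the following property. Let $d\ge2n$, $B\le n$, $\eta\|w_*\|_1\le cB$ and $\eta\|w_*\|_\infty\le c$. Put
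$$\mathcal E=\frac{B^2}{\eta^2}\Big(\frac1n+\frac pB\Big).$$
With probability at least $1-6e^{-cn}$:

(i) Every global minimum that is linearly stable for some control-variate method with refresh rate $p$ has test error at most $C\mathcal E\log(ed/n)$.

(ii) Some global minimum that is strictly stable for loopless SVRG has test error at least $c\mathcal E$.

The proof is in Appendix F. Part (i) follows the route from the trace to the $\ell_1$ norm used in [4].

For SGD we may let $p\to0$, so its stable minima have error $O(B^2\log(ed/n)/(\eta^2n))$. At $p=1$, the minimum in (ii) is worse than the zero predictor for every $n$, because $\|w_*\|^2\le c^2B/\eta^2$. That minimum still obeys the bound of Corollary 3.6. In this model, therefore, generalization rests on the part of the stability constraint that frequent snapshots remove.

## 5 Conclusion

The stability of SGD imposes two constraints with different causes. The trace constraint comes from noise accumulating over many steps, and fresher control variates weaken it. The Frobenius constraint of [1] comes from the interaction of consecutive batches. No control variate built from earlier iterates removes it, and an average of the alignment factor gives its exact constant.

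Our results concern the linearized model. It remains open whether Theorem 3.9 extends to all times, and what replaces the Frobenius norm when the control variate uses curvature information at the current iterate.

## References

1. L. Wu, M. Wang, W. Su. The alignment property of SGD noise and how it helps select flat minima: A stability analysis. NeurIPS, 2022.
2. L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.
3. N. Keskar et al. On large-batch training for deep learning: Generalization gap and sharp minima. ICLR, 2017.
4. L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.
5. A. Défossez, F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. AISTATS, 2015.
6. R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.
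7. M. Wang, L. Wu. A theoretical analysis of noise geometry in stochastic gradient descent. arXiv:2310.00692.
8. M. Velikanov, D. Kuznedelev, D. Yarotsky. A view of mini-batch SGD via generating functions. ICLR, 2023.
9. D. Yarotsky, M. Velikanov. SGD with memory: Fundamental properties and stochastic acceleration. ICLR, 2025.
10. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
11. T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NeurIPS, 2015.
12. D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops. ALT, 2020.
13. A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
14. A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
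15. N. Gazagnadou, R. Gower, J. Salmon. Optimal mini-batch and step sizes for SAGA. ICML, 2019.
16. Y. Lei, Z. Wang, X. Yuan. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513.
17. J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.
18. M. Athans, R. Ku, S. Gershwin. The uncertainty threshold principle. IEEE Trans. Automat. Control, 1977.
19. J. Willems, G. Blankenship. Frequency domain stability criteria for stochastic systems. IEEE Trans. Automat. Control, 1971.
20. B. Bamieh, M. Filo. An input–output approach to structured stochastic uncertainty. IEEE Trans. Automat. Control, 2020.
21. D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
22. A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math., 1977.
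23. A. Berman, R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.
24. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
25. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
26. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.

## A Proof of Lemma 2.2

(a) The map $M$ is self-adjoint with positive eigenvalues, so $M\circ S$ is similar to the self-adjoint map $M^{1/2}SM^{1/2}$. By (F1), its spectral radius is its largest eigenvalue. This is the maximum of the stated Rayleigh quotient.

(b) Put $q_j=q(\ell_j)$, $s_j=q_j/(B+q_j)$ and $P=\operatorname{diag}(s_j/\ell_j)$. Then
$$\eta\operatorname{Tr}(HP)=\sigma,\qquad\eta^2\operatorname{Tr}(HPHP)=\sum_js_j^2,\qquad\frac{BP_{jj}^2}{m(\ell_j,\ell_j)}=s_j(1-s_j).$$
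By (a) and (2),
$$\kappa\ge\frac{\sigma^2-\sum_js_j^2}{\sigma-\sum_js_j^2}.$$
The denominator is positive, so both implications follow.

(c) By the Schur–Horn theorem, there is an $n\times r$ matrix $O$ with orthonormal columns such that $O\operatorname{diag}(s_j)O^T$ has constant diagonal $\sigma/n$. Let $g_i$ be the $i$-th column of $\sqrt nH^{1/2}O^T$. These gradients have Hessian $H$, and $g_i^TPg_i=\sigma/\eta$ for the matrix $P$ of part (b). Hence $\eta^2S(P)=\operatorname{diag}(\ell_j(\sigma-s_j))$ and
$$\frac{\eta^2}BM(S(P))=\operatorname{diag}\Big(P_{jj}\,\frac{\sigma-s_j}{1-s_j}\Big)\prec P.$$
By (F2), $\kappa<1$.

(d) The singular value decomposition of the matrix of gradients gives $\eta^2g_i^TM(H)g_i=n\,q(W)_{ii}$. Dropping the negative term in $S$, we obtain $\eta^2S(M(H))\preceq n\max_iq(W)_{ii}\,H$. Now use (F2) and $\rho(S\circ M)=\rho(M\circ S)$. ∎

## B Proof of Proposition 3.4

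**Lemma B.1.** Let $y_{t+1}=Q_ty_t+G\xi_t$ and $\delta_t=Cy_t$. Here $G$ and $C$ are fixed matrices, and the $Q_t$ are i.i.d. bounded matrices, each independent of the past. Suppose that, given the past and $Q_t$, the vector $\xi_t$ has mean zero and covariance $N(\delta_t\delta_t^T)$ for a positive map $N$. Put
$$D(Y)=\mathbb EQ_tYQ_t^T,\qquad M(Z)=\sum_{s\ge0}CD^s(GZG^T)C^T.$$
Then $\mathbb E\|y_t\|^2\to0$ for all $y_0$ if and only if $\rho(D)<1$ and $\rho(M\circ N)<1$.

*Proof.* Second moments evolve by $D+E$, where $E(Y)=GN(CYC^T)G^T$. They tend to zero for all $y_0$ exactly when $\sum_t(D+E)^t$ converges. Every word in $D$ and $E$ is a positive map, so the series can be regrouped as $\sum_k\bar D(E\bar D)^k$ with $\bar D=\sum_sD^s$. Since $\bar D(Y)\succeq Y$ for $Y\succeq0$, it converges exactly when $\rho(D)<1$ and $\rho(E\bar D)<1$. Finally, $E\bar D$ and $M\circ N$ are cyclic rearrangements of one product, so their spectral radii agree. ∎

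For all three methods, $\mathbb E[\theta_t\mid\theta_0]=A^t\theta_0$. So $\eta\lambda_1<2$ is necessary, and we assume it from now on. For both SVRG methods,
$$\mathbb E\|w_{t+1}\|^2\le p\,\mathbb E\|\theta_t\|^2+(1-p)\,\mathbb E\|w_t\|^2 .$$
Strict stability is therefore equivalent to decay of the whole state, and the same inequality without noise shows $\rho(D)<1$.

Each method has the form $\theta_{t+1}=A\theta_t-\eta\Delta_t\delta_t$ with $\delta_t=\theta_t-w_t$, where $w_t\equiv0$ for SGD. So Lemma B.1 applies with $N=\frac{\eta^2}BS$. To find $M$, run the noiseless system from $(\theta,w)=(\xi,0)$ and sum the second moments of $\delta_s$. Write $a=1-u$ and $b=1-v$.

*SGD.* Here $\delta_s=A^s\xi$, so $m=1/(1-ab)$.

*Look-ahead SVRG.* Here $\delta_{s+1}=(1-J_s)A\delta_s$, so $m=1/(1-(1-p)ab)$.

*Loopless SVRG.* Here $\delta_s$ has the law of $(A^s-\mathbf 1_{\{\tau\le s\}}A^{s-\tau})\xi$, where $\mathbb P(\tau=k)=p(1-p)^{k-1}$ for $k\ge1$. Summing over $s$ for fixed $\tau$ gives
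$$m=\frac{\mathbb E[2-a^\tau-b^\tau]}{1-ab},\qquad\text{where}\quad1-\mathbb Ea^\tau=\varphi(u).$$

These are the functions in the table. Their values are positive, and each $M$ is a positive map by construction. The statement about spectra follows from Lemma 2.2(b) and (c). ∎

## C Proof of Theorem 3.5

The second assertion is contained in Proposition 3.4. For the first, let $\zeta_t$ and $Z_t$ be as in the proof of Theorem 3.3. The gradient estimate in (4) is unbiased, so $\zeta_{t+1}=\theta_{t+1}-A\theta_t$. Hence
$$\theta_t=\sum_{k=0}^tA^{t-k}\zeta_k,\qquad\mathbb E\theta_t\theta_t^T=\sum_{k=0}^tA^{t-k}Z_kA^{t-k}.$$
Under linear stability, the term $k=0$ shows that $\eta\lambda_1\le2$, and the term $k=t$ shows that $Z_t$ is bounded.

Condition on $\mathcal U$, which fixes $\tau_t$. By (4),
$$\zeta_{t+1}=-\eta\sum_{k=\tau_t+1}^t\Delta_tA^{t-k}\zeta_k+R_t',$$
where $R_t'$ depends only on $I_t$ and $(I_j)_{j<\tau_t}$. Given $I_t$ and $\mathcal F_{k-1}$, the $k$-th summand has mean zero, while $R_t'$ and all earlier summands are fixed. So all the terms are uncorrelated.

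The event $\{\tau_t<k\}=\{J_k=\dots=J_{t-1}=0\}$ has probability $(1-p)^{t-k}$ and is independent of $\zeta_k$. Averaging over $\mathcal U$ gives
$$Z_{t+1}\succeq\frac{\eta^2}B\sum_{k=0}^t(1-p)^{t-k}S\big(A^{t-k}Z_kA^{t-k}\big).$$

For $0<z<1$, the sum $\hat Z=\sum_tz^tZ_t$ is finite and satisfies
$$\hat Z\succeq Z_0+T_z(\hat Z),\qquad T_z(Z)=\frac{z\eta^2}BS\Big(\sum_{s\ge0}z^s(1-p)^sA^sZA^s\Big).$$
Since $Z_0\succ0$, (F2) gives $\rho(T_z)<1$. Because $p>0$ and $\|A\|\le1$, the map $T_z$ is continuous at $z=1$. Thus $\kappa(m_p^*)=\rho(T_1)\le1$. ∎

## D Proof of Proposition 3.8

Put $p=B/n$ and $\tilde B=B(n-1)/(n-B)$. For these batches, $\mathbb E\Delta_tP\Delta_t=S(P)/\tilde B$. So Proposition 3.4 holds for SGD with $\tilde B$ in place of $B$.

Let $\Phi$ be the matrix with rows $g_i^T$, so that $W=\frac\eta n\Phi\Phi^T$. Consider SAGA tables of the form $c_{t,i}=\gamma_{t,i}g_i$, a form that the update preserves. Put
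$$\delta_t=\Phi\theta_t-\gamma_t,\qquad\xi_{t,i}=\big(p^{-1}\mathbf 1_{\{i\in I_t\}}-1\big)\delta_{t,i}.$$
The iteration becomes
$$\theta_{t+1}=A\theta_t-\tfrac\eta n\Phi^T\xi_t,\qquad\gamma_{t+1}=\gamma_t+p(\delta_t+\xi_t).$$
The conditional covariance of $\xi_t$ is $S_0(\delta_t\delta_t^T)/\tilde B$, where $S_0(Z)=n\operatorname{Diag}(Z)-Z$. This map is positive and self-adjoint.

Assume strict stability. The mean dynamics give $\eta\lambda_1<2$. The whole state decays, because $\mathbb E\|\gamma_{t+1}\|^2=p\,\mathbb E\|\Phi\theta_t\|^2+(1-p)\mathbb E\|\gamma_t\|^2$. So Lemma B.1 gives $\rho(M\circ S_0)<\tilde B$.

We now compute $M$. Without noise, $\delta_{s+1}=(1-p)\delta_s-W\Phi\theta_s$. By induction, a unit impulse along an eigenvector of $W$ with eigenvalue $u$ produces
$$\delta_s=-\frac{u^2(1-u)^s-p^2(1-p)^s}{u-p},$$
read as a derivative if $u=p$. So in an eigenbasis of $W$, the map $M$ multiplies entries by a double divided difference $\bar m(u,v)$ of
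$$k(u,v)=\sum_{s\ge0}u^2v^2(1-u)^s(1-v)^s=uv\,h,\qquad h=\Big(\frac1u+\frac1v-1\Big)^{-1},$$
where $k=0$ on the axes. On $(0,2)^2$ we have $h>0$ and $\partial_uh=h^2/u^2$. Therefore
$$k_{uv}=2h+h^2+\frac{2h^3}{uv}>0,\qquad\partial_uk_{uv}=\frac{2h^2}{u^2}\Big(\frac hu+\frac{3h^2}{uv}\Big)>0.$$
By symmetry, $k_{uv}$ increases in both variables. The divided difference has the representation
$$\bar m(u,v)=\int_0^1\!\!\int_0^1k_{uv}\big(su+(1-s)p,\ s'v+(1-s')p\big)\,ds\,ds',$$
so it is positive on $[0,2)^2$. Replacing $p$ by $0$ decreases the integrand. This gives $\bar m(u,v)\ge uv/(u+v-uv)$ for $u,v>0$.

The proof of Lemma 2.2(a) applies to $M\circ S_0$. Use the test matrix $Z=\Phi P\Phi^T$ with $P\neq0$. It satisfies $\langle Z,S_0(Z)\rangle=n^2\langle P,S(P)\rangle$. In the basis of left singular vectors of $\Phi$, its entries are $n\sqrt{\lambda_j\lambda_k}P_{jk}$ for $j,k\le r$, and zero otherwise. Consequently,
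$$\eta^2\langle P,S(P)\rangle<\tilde B\sum_{j,k}\frac{\ell_j\ell_kP_{jk}^2}{\bar m(\ell_j,\ell_k)}\le\tilde B\sum_{j,k}(\ell_j+\ell_k-\ell_j\ell_k)P_{jk}^2.$$
By Lemma 2.2(a), the loop gain of SGD is below $1$. ∎

## E Proofs of Section 3.4

**Proof of Theorem 3.9.** The idea is that the correction $b_t$ can cancel the noise near only a few values of $\theta_t$. We count these values by an overlap argument of the kind used for Kakeya sets [22].

Put $r_t=R(\Gamma/4)^t$. Let $\theta_t'$ be obtained from $\theta_t$ by redrawing $I_{t-1}$, and set
$$\pi_t=\mathbb P\big(\|\theta_t-\theta_t'\|_H\le r_t\mid\mathcal F_{t-1}\big).$$
By hypothesis, $\pi_0\le\varepsilon$.

Fix $\mathcal F_{t-1}$, so that $b_t$ is a function of the batch alone. For each vector $v$, define the event
$$E_v=\big\{(I,I'):\ \|\eta(H_I-H_{I'})v-b_t(I)+b_t(I')\|_H\le r_{t+1}\big\}.$$
The term $a_t$ cancels in $\theta_{t+1}-\theta_{t+1}'$, so $\pi_{t+1}$ equals $\mathbb P(E_v)$ evaluated at $v=\theta_t$.

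Suppose $\|v-v'\|_H>r_t/2$. On $E_v\cap E_{v'}$,
$$\eta\|(H_I-H_{I'})(v-v')\|_H\le2r_{t+1}\le\Gamma\|v-v'\|_H,$$
and hence $\mathbb P(E_v\cap E_{v'})\le\varepsilon$.

Let $\delta\ge\sqrt{2\varepsilon}$ and $\mathcal G=\{v:\mathbb P(E_v)\ge\delta\}$. Take $k$ points of $\mathcal G$ at mutual distances greater than $r_t/2$. Let $s\ge k\delta$ be the expected number of their events that occur. Comparing $s^2$ with the second moment of this number gives
$$s^2\le s+k^2\varepsilon\le s+s^2/2 .$$
Hence $s\le2$ and $k\le2/\delta$.

A maximal separated set therefore partitions $\mathcal G$ into at most $2/\delta$ cells of diameter at most $r_t$. If $\theta_t$ and $\theta_t'$ fall in the same cell, they are within distance $r_t$. By Cauchy–Schwarz, $\pi_t\ge\frac\delta2\mathbb P(\theta_t\in\mathcal G\mid\mathcal F_{t-1})^2$. That is,
$$\mathbb P(\pi_{t+1}\ge\delta\mid\mathcal F_{t-1})\le\sqrt{2\pi_t/\delta}\qquad\text{for }\delta\ge\sqrt{2\varepsilon}.$$

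Put $Y_t=\pi_t^{1/4}$. Integrating this tail bound,
$$\mathbb E[Y_{t+1}\mid\mathcal F_{t-1}]\le(2\varepsilon)^{1/8}+\int_0^\infty\min\Big\{1,\frac{\sqrt2Y_t^2}{y^2}\Big\}dy=(2\varepsilon)^{1/8}+2^{5/4}Y_t.$$
Since $2^{1/8}+2\cdot2^{5/4}<6$, induction gives $\mathbb EY_t\le2\cdot3^t\varepsilon^{1/8}$.

Finally, any two points in a ball of radius $r_t/2$ are within distance $r_t$. So $\mathbb P(\|\theta_t\|_H\le r_t/2\mid\mathcal F_{t-1})\le\sqrt{\pi_t}\le Y_t$, and we take expectations. ∎

**Proof of Corollary 3.10.** Put $\varepsilon=e^{-B/8}+e^{-F^2/(16\lambda_1^2)}$. We may assume $\varepsilon<1$. For independent standard Gaussians $z_j$ and weights $\omega_j\ge0$, not all zero, [24, Lemma 1] implies
$$\mathbb P\Big(\sum_j\omega_jz_j^2\le\frac12\sum_j\omega_j\Big)\le\exp\Big(-\frac{\sum_j\omega_j}{16\max_j\omega_j}\Big).\tag7$$
Because $\operatorname{Tr}H/\lambda_1\ge F^2/\lambda_1^2$, this verifies the hypothesis on $\theta_0$ with $R^2=2\mathbb EL(\theta_0)$.

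Now let $\|v\|_H=1$, $e=H^{1/2}v$ and $\Pi=\mathrm{Id}-ee^T$. Let $\varrho\in\mathbb R^{2B}$ collect the standard Gaussian variables $g^Tv$ from the two batches. Given $\varrho$, the vector $BH^{1/2}(H_I-H_{I'})v$ is distributed as a fixed vector plus $\|\varrho\|H\Pi z$, with $z$ standard Gaussian.

By Anderson's inequality, removing the fixed vector can only increase the probability of a centered ball. Since $\|H\Pi\|_F\ge F$ and $\|H\Pi\|\le\lambda_1$, inequality (7) gives
$$\mathbb P(\|\varrho\|^2\le B)+\mathbb P(\|H\Pi z\|^2\le F^2/2)\le\varepsilon.$$
So Theorem 3.9 applies with $\Gamma=\eta F/\sqrt{2B}$. ∎

## F Proof of Theorem 4.1

Let $X$ be the $n\times d$ input matrix. We use two known facts about random sign matrices, with absolute constants $c_1,C_1>0$.

- With probability at least $1-2e^{-c_1n}$, every $h\in\ker X$ satisfies $\|h\|^2\le C_1\|h\|_1^2\log(ed/n)/n$. This is the Kashin–Garnaev–Gluskin bound; see [25, Ch. 9–10].
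- For a fixed diagonal $D\succeq0$, with probability at least $1-2e^{-n}$, we have $\|XDX^T\|\le C_1(\operatorname{Tr}D+n\|D\|)$ [26, Theorem 3.2].

We assume that the first event holds, and that the second holds for $D_1=\operatorname{diag}(|w_{*,j}|)$ and $D_2=\operatorname{diag}(\mathbf 1_{\{j\le2n\}})$. At any global minimum, $w-w_*\in\ker X$ and
$$W=\frac{4\eta}nX\operatorname{diag}(\alpha_j^2+\beta_j^2)X^T,\qquad\operatorname{Tr}H=4\sum_j(\alpha_j^2+\beta_j^2)\ge4\|w\|_1.$$

(i) Corollary 3.7 gives $\eta\|w-w_*\|_1\le2B+\sqrt{npB}$. The first fact then gives the claim.

(ii) Put
$$s=\frac1{32}\max\Big\{\frac Bn,\sqrt{\frac{pB}n}\Big\},\qquad\nu=\frac s{12C_1\eta}.$$
Let $h$ be a vertex of the polytope of vectors in $\ker X$ that are supported on the first $2n$ coordinates and satisfy $\|h\|_\infty\le\nu$. The condition $Xh=0$ imposes at most $n$ independent equations, so at least $n$ coordinates of $h$ equal $\pm\nu$. Thus $\|h\|^2\ge n\nu^2\ge c\mathcal E$ for small enough $c$.

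Choose $\alpha$ and $\beta$ with
$$\alpha_j^2-\beta_j^2=w_{*,j}+h_j,\qquad\alpha_j^2+\beta_j^2=|w_{*,j}|+\nu\mathbf 1_{\{j\le2n\}}.$$
This is a global minimum with test error $\|h\|^2$. It remains to show that it is strictly stable.

We have $W=W_1+W_2$, where $W_1=\frac{4\eta}nXD_1X^T$ and $W_2=\frac{4\eta\nu}nXD_2X^T$. For small $c$,
$$\|W_1\|\le8C_1c\le\tfrac12,\qquad n(W_1)_{ii}=4\eta\|w_*\|_1\le4cB,\qquad\|W_2\|\le s.$$
In particular, $\eta\lambda_1=\|W\|\le1$.

On $[0,1]$, the function $q$ of loopless SVRG satisfies
$$q(u)\le\frac{2u^2}{\max\{p,u\}}\le4\psi(u),\qquad\psi(u)=\frac{u^2}{p+u}=u-p+\frac{p^2}{p+u}.$$
The function $\psi$ is increasing and operator convex on $[0,\infty)$, and $\psi(u)\le\min\{u,u^2/p\}$. This last bound gives $\psi(2s)\le B/(16n)$. Therefore
$$\psi(W)\preceq\tfrac12\psi(2W_1)+\tfrac12\psi(2W_2)\preceq W_1+\frac B{32n}\mathrm{Id}.$$
By Lemma 2.2(d), $\kappa\le16c+\frac18<1$ for small $c$. Proposition 3.4 completes the proof. ∎
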